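\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Universal Assortments in Product Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online retailer must choose which products to carry before learning how much attention his customers will pay. He later ranks the chosen products in $M$ slots, and each customer scans them until she buys one or her random attention span runs out. In this model, Chen, Li and Yang showed that one assortment of $M$ products contains an optimal ranking for every fixed span, and that it can miss the top product of the optimal ranking for a random span. We determine how much this can cost. For every catalog and every distribution of the span, the fixed-span assortment can be reordered to earn at least $3/4$ of the optimal revenue of the whole catalog. The constant is tight. We also determine how many products are needed for a smaller loss: $\Theta(M/\sqrt{\epsilon})$ products, chosen without knowledge of the distribution, are sufficient and in the worst case necessary to retain a $1-\epsilon$ fraction of the optimal revenue under all distributions. Both results extend to multiple purchases.
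\end{abstract}

\section{Introduction}\label{sec:intro}

An online retailer decides what to sell and how to display it on different time scales. The assortment is tied to contracts and inventory and changes slowly. The display order can change with every page request. One assortment must therefore serve shoppers who glance at two products on a phone, shoppers who read a full page, and future traffic on which there are no data yet.

The model of \citet{CLY} is a natural setting for this problem. A customer inspects the displayed products from the top, buys the first one that satisfies her, and gives up after a random number of products, called her attention span. They prove that the optimal rankings for the fixed spans $1,2,\dots,M$ are nested. Hence the $M$ products that are best for span $M$, which we call the \emph{fixed-span assortment}, are all that a retailer needs if he can observe each customer's span. Their Example~1 shows that a retailer who knows only the distribution may need more: a product used in none of the fixed-span rankings can be the best choice for the first slot.

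This paper asks how much such products can be worth. More generally, can a small assortment, chosen with no information about attention, support a good ranking for every distribution? Existing bounds give a partial answer. The Best-x algorithm of \citet{CLY} uses only the fixed-span assortment, so this assortment retains $1/\mathrm{e}$ of the optimal revenue when the span has an increasing failure rate (IFR). That analysis compares with a clairvoyant who sees the realized span. Such a comparison cannot give more than $1/2$ under IFR \citep{CLY}, and it gives no constant for general distributions \citep{BGMS}.

We compare directly with the optimal ranking of the whole catalog and obtain three results.
\begin{itemize}
\item The fixed-span assortment retains at least $3/4$ of the optimal revenue under every distribution (Theorem~\ref{thm:main}). No condition on the failure rate is needed. In contrast, a rule that sorts products by their own characteristics and keeps the first $M$ can guarantee at most $1/\sqrt M$.
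\item The constant $3/4$ is tight (Proposition~\ref{prop:tight}). It is approached with geometric spans, and carrying the optimal products for spans longer than $M$ does not improve it.
\item An assortment of $O(M/\sqrt\epsilon)$ products, computable in polynomial time, retains a $1-\epsilon$ fraction under every distribution (Theorem~\ref{thm:core}). This size does not depend on the size of the catalog or on the range of prices, and its order is optimal in both $M$ and $\epsilon$ (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Literature Review}\label{sec:lit}

Our question draws on work about ranking for customers with limited attention and on work about shrinking an instance before solving it.

\subsection{Cascade Models and Attention Spans}

The cascade model was tested on click data by \citet{CZTR}. \citet{AFMP} and \citet{KM} use it to allocate advertisements and solve the case of a fixed span by dynamic programming. A nested structure also appears in \citet{AFMP}. \citet{KM} add position-dependent multipliers, which are equivalent to a random span, and give a $(1/4-\epsilon)$-approximation. \citet{CLY} obtain $1/\mathrm{e}$ of the clairvoyant revenue under IFR. \citet{BGMS} give a $1/2$-approximation to the optimal ranking for arbitrary distributions, and \citet{PU} obtain $1/2-\epsilon$ in a more general sequential pricing problem.

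These approximation algorithms take the distribution as input and then select products from the whole catalog. We require the selection to come first. The loss that we study is caused by this commitment and would remain with unlimited computation. To our knowledge, it has not been studied before.

\subsection{Pruning and Coresets}

The closest work is that of \citet{FG}. They shrink a cascade instance by discarding every advertisement that has at least $M$ dominators. Their reduction is lossless, and their evidence on the number of survivors is empirical. We allow a loss and bound the size in the worst case. Proposition~\ref{prop:lower} shows that no selection can be lossless for all distributions and have size bounded in terms of $M$. Two-stage submodular maximization \citep{BKMS} also selects one small ground set for many objectives, but it optimizes their sum over a given list. Our guarantee holds separately for each distribution.

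Section~\ref{sec:core} borrows two ideas from computational geometry. One is that $O(1/\sqrt\epsilon)$ points approximate a planar set in all directions \citep{Dudley,AHV}. The other is to peel off such kernels repeatedly, so that replacements remain when some points are unavailable \citep{AHY}. We add a peeling schedule adapted to the cascade model, which avoids logarithmic factors. All proofs below are self-contained.

\section{The Model}\label{sec:model}

There are $M$ slots and a catalog $N$ of $n\ge M$ products. Product $e$ has a conditional purchase probability $\lambda_e\in(0,1]$ and a price $r_e>0$. Different products may have the same pair $(\lambda_e,r_e)$. We write $[j]=\{1,\dots,j\}$ and
\[
a_e=\lambda_er_e,\qquad b_e=1-\lambda_e,\qquad d_e(c)=\lambda_e(r_e-c).
\]
Placing $e$ on top of a list worth $c$ yields $a_e+b_ec=c+d_e(c)$, so we call $d_e(c)$ the \emph{gain} of $e$ at $c$.

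A ranking $\sigma$ is a sequence of at most $M$ distinct products. The customer has an attention span $X\in[M]$ with tail probabilities $G_k=\Pr(X\ge k)$. Product $e$ satisfies her with probability $\lambda_e$, independently of $X$ and of the other products. She buys the first satisfactory product in the first $X$ slots, if there is one. The expected revenue is
\begin{equation}\label{eq:rev}
\cR(\sigma;G)=\sum_{k=1}^{|\sigma|}G_k\,a_{\sigma(k)}\prod_{t<k}b_{\sigma(t)}.
\end{equation}
We write $R(\sigma,x)$ for this revenue when $X\equiv x$. We also use \eqref{eq:rev} for any nonnegative, nonincreasing vector $G$, which we call a \emph{weight vector}.

The \emph{tail values} of $\sigma$ are given by $W_{|\sigma|+1}=0$ and $W_k=G_ka_{\sigma(k)}+b_{\sigma(k)}W_{k+1}$, so that $W_1=\cR(\sigma;G)$. Deleting $\sigma(k)$ and moving the later products up replaces $W_k$ by at least $W_{k+1}$. Therefore a shortest optimal ranking satisfies
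\begin{equation}\label{eq:short}
W_k>W_{k+1}\qquad\text{for all }k\le|\sigma|.
\end{equation}

For a set $Y$ of products, let
\[
Z_Y=\max_{e\in Y}r_eB_e,\qquad f(Y)=\EE[Z_Y],
\]
where the $B_e$ are independent Bernoulli variables with means $\lambda_e$, and $Z_\emptyset=0$. When all weights equal one, every ordering of $Y$ earns at most $f(Y)$, and decreasing price order earns exactly $f(Y)$. A \emph{fixed-span assortment} is a set of $M$ products that maximizes $f$. After sorting, one can be found in $O(nM)$ time \citep[Algorithm~1]{CLY}.

\subsection{Choosing the Assortment First}

Let $\OPT(A,G)$ be the largest revenue of a ranking that uses only products in $A\subseteq N$.

\begin{definition}
An assortment $A$ is \emph{$\alpha$-universal} if $\OPT(A,G)\ge\alpha\,\OPT(N,G)$ for every attention span distribution $G$.
\end{definition}

The ranking may depend on $G$, but the assortment may not. The next example shows that judging products one at a time does not work.

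\begin{example}\label{ex:score}
The catalog has $M$ sure products with $(\lambda,r)=(1,1)$, and $M$ long shots with $\lambda r=1/\sqrt M$ and $\lambda\to0$. A rule that keeps the first $M$ products in a fixed total order on pairs $(\lambda,r)$ keeps only one kind. If it keeps the sure products, it earns $1$ when $X\equiv M$, whereas the long shots earn $\sqrt M$ in the limit. If it keeps the long shots, it earns $1/\sqrt M$ when $X\equiv1$, whereas a sure product earns $1$. The rule therefore guarantees at most $1/\sqrt M$.
\end{example}

\section{The Fixed-Span Assortment Is $3/4$-Universal}\label{sec:main}

We use only local optimality. A set $S$ of $M$ products is \emph{swap-optimal} if $f(S-k+i)\le f(S)$ for all $k\in S$ and $i\in N\setminus S$, where $S-k+i$ means $(S\setminus\{k\})\cup\{i\}$. Every fixed-span assortment is swap-optimal.

Until Theorem~\ref{thm:main}, we fix a swap-optimal $S$ and assume $\lambda_k<1$ for all $k\in S$. The proof of the theorem removes this assumption. Proofs for this section are in Appendix~\ref{app:main}.

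\subsection{Products That the Assortment Leaves Out}

Label $S=[M]$ from the bottom of its price-ordered ranking, so that $r_1\le\dots\le r_M$. This reverses the indexing of \citet{CLY}. Define
\[
H_k=f([k]),\qquad \Delta_k=H_k-H_{k-1}=d_k(H_{k-1}),\qquad P_k=\prod_{t=k}^Mb_t,
\]
with $H_0=0$ and $P_{M+1}=1$. All $P_k$ are positive. Since $H_{k-1}<r_k$, all $\Delta_k$ are positive too.

It helps to enlarge the catalog. Consider a new product $e$ with any $\lambda_e\in[0,1]$ and any price that occurs in $N$. We call $e$ \emph{redundant} if $f(S-k+e)\le f(S)$ for all $k\in S$. Every product in $N\setminus S$ is redundant, and the pairs $(\lambda_e,r_e)$ of redundant products form a compact set. Repeated uses of a redundant product are treated as independent copies.

\begin{lemma}\label{lem:exchange}
If $e$ is redundant, then for all $k\in[M]$ and $l\in[M+1]$,
\begin{align}
P_l\,d_e(H_{l-1})&\le P_k\Delta_k&&\text{if }l\le k,\label{eq:A}\\
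P_l\,d_e(H_{l-1})&\le b_eP_{k+1}\Delta_k&&\text{if }l>k.\label{eq:B}
\end{align}
Conversely, if $r_e=r_l$ for some $l\in[M]$ and these inequalities hold for this $l$ and all $k$, then $e$ is redundant.
\end{lemma}

Thus a redundant product with a large gain forces the products above it in $S$ to have large gains. The next lemma says more: a copy of such a product, weakened to exactly the forced gain, is itself redundant.

\begin{lemma}\label{lem:dilute}
Let $i$ be redundant and $1\le l\le j\le M$. Suppose that $g=d_i(H_{l-1})P_l/P_j$ is positive. Then $g\le\Delta_j$, and the product $(\lambda_jg/\Delta_j,\,r_j)$ is redundant.
\end{lemma}

Redundant products also cannot improve on $S$ when several are used together.

\begin{lemma}\label{lem:ceiling}
Let $j\in[M]$. If $Y$ consists of distinct members of $[j]$ and of redundant products, and $|Y|\le j$, then $f(Y)\le H_j$.
\end{lemma}

\subsection{Random Attention Spans and the $3/4$ Guarantee}

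We construct a ranking of $S$ from the top. Suppose that the products in $C\subseteq S$ have already been displayed, and let $G$ be a weight vector for the remaining $M-|C|$ slots. Let $U(C,G)$ be the best revenue from filling these slots with distinct products of $S\setminus C$. Let $V(C,G)$ be the best revenue when redundant products may be used as well. Both maxima are attained. We write $G'=(G_2,G_3,\dots)$.

When the benchmark ranking for $V(C,G)$ starts with a redundant product, we must display some $j\in S\setminus C$ instead. The main difficulty is that the benchmark may need $j$ later, and $j$ may be far better than every other product. We give the benchmark the weakened copy from Lemma~\ref{lem:dilute} in its place. The benchmark could have used this copy in addition to $j$ and chose not to, which limits the damage.

\begin{lemma}\label{lem:borrow}
Let $G_1=1$, and let $\sigma$ attain $V(C,G)$ and start with a redundant product. Write $c=W_2$ and $\phi=W_1-W_2$ in terms of its tail values. Let $j\in S\setminus C$ and $0<g\le\Delta_j$ be such that $(\lambda_jg/\Delta_j,\,r_j)$ is redundant. Then
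\[
V(C+j,G')\ge c-\frac{\phi\,(\Delta_j-g)}{b_j\,g}.
\]
\end{lemma}

At each step we consider two substitutes: the unused products of $S$ that lie just below and just above the level $c$ on the scale $H_0<H_1<\dots<H_M$. One of them always preserves the following bound.

\begin{proposition}\label{prop:induct}
For every $C\subseteq S$ and every weight vector $G$ of length $M-|C|$,
\[
U(C,G)\ge\Big(1-\frac{1}{4s}\Big)V(C,G),\qquad\text{where }s=\prod_{k\in C}b_k.
\]
\end{proposition}

Informally, using up products hurts only to the extent that they absorb customers. If a fraction $s$ of the customers passes the products in $C$, then by \eqref{eq:A} a substitute recovers about a fraction $s$ of the benchmark's gain. The shortfall $1-s$ affects only the customers who remain, and $s(1-s)\le1/4$. Taking $C=\emptyset$ gives our main result.

\begin{theorem}\label{thm:main}
Every swap-optimal set, and in particular every fixed-span assortment, is $3/4$-universal.
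\end{theorem}

The theorem has an equivalent form that mentions no distribution.

\begin{corollary}\label{cor:lottery}
Let $S$ be swap-optimal. For every ranking $\sigma$ of products in $N$, there is a random ranking $\pi$ of products in $S$ such that $\EE[R(\pi,x)]\ge\frac34R(\sigma,x)$ for all $x\in[M]$ simultaneously.
\end{corollary}

The constant is tight, even if the retailer also carries the products that would be optimal on longer pages.

\begin{proposition}\label{prop:tight}
Let $L\ge M$ and $\epsilon>0$. There is a catalog for which the set $A$ of all products used in an optimal ranking for some fixed span $x\le L$, with $x$ slots, satisfies
\[
\frac{\OPT(A,G)}{\OPT(N,G)}\le\frac{3}{4\,(1-4^{-M})}+\epsilon\qquad\text{for }G_k=2^{1-k}.
\]
\end{proposition}

The instance has a sure product, long shots, and compromise products that sell half of the time. For a known span, it is best to show long shots and finish with the sure product. For a geometric span, any slot may be the last, and the compromise products become valuable.

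\begin{remark}[Computation]
Theorem~\ref{thm:main} bounds the revenue that $S$ retains. Once $G$ is known, the best ranking of $S$ can be found in $O(M2^M)$ time by dynamic programming over the set of displayed products. Alternatively, any $\alpha$-approximation algorithm run on $S$ earns $3\alpha/4$ of $\OPT(N,G)$.
\end{remark}

\section{Near-Optimal Revenue with Larger Assortments}\label{sec:core}

We now let the retailer carry more than $M$ products, while still displaying at most $M$. By Proposition~\ref{prop:tight}, the additional products must be chosen in a new way. Proofs for this section are in Appendix~\ref{app:core}.

The first step is to find a few products that supply a substitute for any one product.

\begin{lemma}\label{lem:kernel}
Let $Y$ be a finite set of products with $0<\lambda_e\le\Lambda$, and let $K$ be a positive integer. There is a subset $Y'$ with $|Y'|\le4K$ such that, for every $i\in Y$ and $c\ge0$, some $j\in Y'$ satisfies
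\[
d_i(c)-d_j(c)\le\frac{a_i+\Lambda c}{K^2}.
\]
\end{lemma}

We call $Y'$ a \emph{$K$-kernel} of $Y$. A ranking needs distinct substitutes, so we extract many disjoint kernels. Slots that few customers reach can use coarse kernels, and products that sell often need few kernels.

\begin{algo}[Layered selection]\label{alg:peel}
The input is $N$, $M$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item Let $q$ be the least integer with $4^q\ge40/\epsilon$, and let $h=\lceil\log_2M\rceil$.
\item Give each product $e$ the \emph{class} $\Lambda_e$, the smallest member of $\{1,2^{-1},\dots,2^{-h}\}$ that is at least $\lambda_e$.
\item For each class $\Lambda$ and for $p=q,q-1,\dots,0$ in this order, repeat the following $(6p+7)/\Lambda$ times. Select a $2^{q-p}$-kernel of the products of class $\Lambda$ not yet selected, and call it a \emph{layer of level $p$}.
\item Return all selected products.
\end{enumerate}
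\end{algo}

Coarse layers are extracted first. As a result, if an early slot takes a product from a fine layer and a much later slot needs that product, the coarse layers hold a substitute for it.

\begin{theorem}\label{thm:core}
Algorithm~\ref{alg:peel} runs in time polynomial in $n$ and $1/\epsilon$ and returns a $(1-\epsilon)$-universal assortment of $O(M/\sqrt\epsilon)$ products.
\end{theorem}

\begin{proposition}\label{prop:lower}
For every $M\ge2$ and $0<\epsilon\le600^{-2}$, there is a catalog in which every $(1-\epsilon)$-universal assortment has more than $M/(7200\sqrt\epsilon)$ products.
\end{proposition}

These two results settle the order of growth. We have not optimized their constants.

\section{Conclusion}

In the cascade model with random attention spans, the assortment can be chosen before anything is known about attention. The best assortment for a fully attentive customer loses at most one quarter of the revenue, and this bound is tight. A loss of $\epsilon$ requires $\Theta(M/\sqrt\epsilon)$ products in the worst case. Appendix~\ref{app:multi} carries both results over to multiple purchases.

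Two questions remain. Proposition~\ref{prop:tight} concerns fixed-span assortments, and we do not know the best guarantee attainable by another choice of exactly $M$ products. Its instance also uses large purchase probabilities, so a better constant may hold when all of them are small.

\appendix
\section*{Appendix}

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Take all weights equal to one and display $M,M-1,\dots,1$. Deleting $k$ lowers the revenue by $P_{k+1}\Delta_k$. Now insert $e$ below the remaining products with index at least $l$ and above the others.

If $l\le k$, the insertion adds $(P_l/b_k)\,d_e(H_{l-1})$. If $l>k$, the list below $e$ is worth $H_{l-1}-P_{k+1}\Delta_k/P_l$, so the insertion adds $P_ld_e(H_{l-1})+\lambda_eP_{k+1}\Delta_k$. Thus \eqref{eq:A} and \eqref{eq:B} say exactly that the new list earns at most $f(S)$. The new list earns at most $f(S-k+e)$, with equality if $r_e=r_l$, because it is then ordered by price. Both claims follow.
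\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
Inequality \eqref{eq:A} for $i$ with $k=j$ gives $g\le\Delta_j$. Let $e$ be the new product and put $\rho=r_j-H_{j-1}>0$. Then $\Delta_j=\lambda_j\rho$, $g=\lambda_e\rho$ and $\lambda_e\le\lambda_j$. Put
\[
\xi=P_ld_i(H_{l-1})=P_jd_e(H_{j-1})=\lambda_eP_j\rho.
\]
The identity $P_{t+1}(r-H_t)-P_t(r-H_{t-1})=P_{t+1}\lambda_t(r-r_t)$ implies that
\begin{equation}\label{eq:mono}
P_t(r-H_{t-1})\le P_j(r-H_{j-1})\qquad\text{for }t\le j\text{ and }r\ge r_j.
\end{equation}
By the converse in Lemma~\ref{lem:exchange}, it suffices to show that $\xi\le P_k\Delta_k$ for $k\ge j$ and that $\xi\le b_eP_{k+1}\Delta_k$ for $k<j$. The first statement is \eqref{eq:A} for $i$. The second has three cases.

\emph{(i) $l\le k<j$.} By \eqref{eq:A} and \eqref{eq:mono},
\[
\lambda_eP_j\rho=\xi\le P_k\Delta_k\le\lambda_kP_k(r_j-H_{k-1})\le\lambda_kP_j\rho.
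\]
Hence $b_k\le b_e$, and $\xi\le b_kP_{k+1}\Delta_k\le b_eP_{k+1}\Delta_k$.

\emph{(ii) $k<l$ and $\lambda_e\le\lambda_i$.} By \eqref{eq:B} for $i$, we have $\xi\le b_iP_{k+1}\Delta_k\le b_eP_{k+1}\Delta_k$.

\emph{(iii) $k<l$ and $\lambda_e>\lambda_i$.} If $r_i\le r_j$, then \eqref{eq:mono} gives $\xi\le\lambda_iP_l(r_j-H_{l-1})\le\lambda_iP_j\rho$, a contradiction. So $r_i>r_j$, and \eqref{eq:mono} with $r=r_i$ gives $d_i(H_{j-1})\ge g$. Therefore
\[
d_i(H_j)=d_i(H_{j-1})-\lambda_i\Delta_j\ge(\lambda_e-\lambda_i\lambda_j)\rho.
\]
Moreover,
\[
b_e(\lambda_e-\lambda_i\lambda_j)-\lambda_eb_ib_j=(\lambda_e-\lambda_i)(\lambda_j-\lambda_e)\ge0.
\]
We combine these with \eqref{eq:B} for $i$, taking $j+1$ in the role of $l$:
\[
b_i\xi=P_{j+1}\lambda_eb_ib_j\rho\le b_eP_{j+1}d_i(H_j)\le b_eb_iP_{k+1}\Delta_k.
\]
Since $\lambda_i<\lambda_e<1$, we may divide by $b_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ceiling}]
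For redundant $e$ and $k\in[j]$, we have $f([j]-k+e)\le H_j$. Otherwise, displaying $M,\dots,j+1$ above the price-ordered list of $[j]-k+e$ would earn more than $f(S)$.

Let $I$ be the set of members of $[j]$ in $Y$, and let $\psi(r)=\EE[(r-Z_I)^+]$. This function is nondecreasing and $\psi(0)=0$. For any collection $T$ disjoint from $I$,
\[
f(I\cup T)-f(I)=\EE[\psi(Z_T)]=\EE\Big[\max_{e\in T}\psi(r_e)B_e\Big]=:\tilde f(T).
\]
So $\tilde f$ is the function $f$ with every price $r$ replaced by $\psi(r)$.

Write $J=[j]\setminus I=\{k_1<\dots<k_p\}$ and $\tilde H_t=\tilde f(\{k_1,\dots,k_t\})$. For redundant $e$, we have $\tilde f(J-k_t+e)\le\tilde f(J)$. Put $e$ in the slot of $k_t$ in the list $k_p,\dots,k_1$. This slot is reached with positive probability, so
\[
\lambda_e\psi(r_e)+b_e\tilde H_{t-1}\le\tilde H_t\qquad\text{for all }t\in[p].
\]
By induction on $t$, every list of $t\le p$ redundant products earns at most $\tilde H_t$ at the new prices. Since $|Y\setminus I|\le p$, we obtain $f(Y)\le f(I)+\tilde H_p=H_j$.
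\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:borrow}]
If $j$ does not occur in $\sigma$, then $(\sigma(2),\sigma(3),\dots)$ shows that $V(C+j,G')\ge c$. This suffices because $\phi\ge0$ by the optimality of $\sigma$.

Otherwise $j=\sigma(k)$ for some $k\ge2$. Let $e=(\lambda_jg/\Delta_j,\,r_j)$ and
\[
Q=(G_kr_j-W_{k+1})\prod_{t=2}^{k-1}b_{\sigma(t)}.
\]
Replacing $j$ by $e$ in $(\sigma(2),\sigma(3),\dots)$ gives
\[
V(C+j,G')\ge c-(\lambda_j-\lambda_e)Q.
\]
Next consider the ranking $(\sigma(2),\dots,\sigma(k),e,\sigma(k+1),\dots)$, which is feasible for $V(C,G)$. Product $e$ has weight $G_k$, the later products keep their weights, and $\sigma(2),\dots,\sigma(k)$ move up by one slot. If these last products kept their old weights, the revenue would be $c+b_j\lambda_eQ$. The true revenue is at least this much and at most $V(C,G)=c+\phi$. Hence $Q\le\phi/(b_j\lambda_e)$. The claim follows from $(\lambda_j-\lambda_e)/\lambda_e=(\Delta_j-g)/g$.
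\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:induct}]
We use induction on $M-|C|$. The case $C=S$ is trivial. Put $\kappa=1/(4s)\ge1/4$, and abbreviate $U=U(C,G)$ and $V=V(C,G)$. We may assume that $\kappa<1$, that $V>0$ and, after scaling, that $G_1=1$. Displaying any $k\in S\setminus C$ first and applying the induction hypothesis gives
\begin{equation}\label{eq:step}
U\ge a_k+b_kU(C+k,G')\ge a_k+(b_k-\kappa)^+\,V(C+k,G').
\end{equation}
Let $\sigma$ be a shortest ranking that attains $V$. Put $i=\sigma(1)$, $c=W_2$ and $\phi=d_i(c)$. Then $V=c+\phi$, and $\phi>0$ by \eqref{eq:short}.

If $i\in S\setminus C$, then $V(C+i,G')\ge c$, and \eqref{eq:step} gives $U\ge V-\kappa c\ge(1-\kappa)V$. So assume that $i$ is redundant.

Let $j$ be the largest member of $S\setminus C$ with $H_{j-1}\le c$, and let $j=0$ if there is none. Let $j'$ be the smallest member of $S\setminus C$ larger than $j$, if one exists. Put $\delta=H_j-c$.

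\medskip\noindent
\emph{Case 1: $j'$ exists and $\lambda_i\delta\le(1-2\kappa)^2\phi$.} We display $j'$. Here
\[
d_i(H_j)=\phi-\lambda_i\delta\ge4\kappa(1-\kappa)\phi>0.
\]
All indices strictly between $j$ and $j'$ belong to $C$, so $P_{j+1}/P_{j'}\ge s=1/(4\kappa)$. Thus
\[
g:=d_i(H_j)P_{j+1}/P_{j'}\ge(1-\kappa)\phi.
\]
Apply Lemma~\ref{lem:dilute} to $j'$ with $l=j+1$, and then Lemma~\ref{lem:borrow}. Since $b_{j'}-\kappa\le(b_{j'}-\kappa)^+\le(1-\kappa)b_{j'}$, inequality \eqref{eq:step} yields
\begin{align*}
U&\ge a_{j'}+(b_{j'}-\kappa)c-\frac{(1-\kappa)\phi}{g}(\Delta_{j'}-g)\\
&\ge(1-\kappa)c+d_{j'}(c)-\Delta_{j'}+g.
\end{align*}
The choice of $j$ gives $c<H_{j'-1}$, so $d_{j'}(c)\ge\Delta_{j'}$. Hence $U\ge(1-\kappa)c+g\ge(1-\kappa)V$.

\medskip\noindent
\emph{Case 2: Case 1 does not apply.} Then $j\ge1$, because $j=0$ would imply that $j'$ exists and $\delta\le0$. We display $j$. We first claim that
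\begin{equation}\label{eq:claim}
(b_i-\kappa)(\phi-\delta)\le\kappa b_i\phi\qquad\text{if }\delta<\phi.
\end{equation}
If $j'$ does not exist, then $S\setminus C\subseteq[j]$ and $|\sigma|\le j$. All weights are at most one, so Lemma~\ref{lem:ceiling} gives $V\le H_j$, that is, $\delta\ge\phi$. Thus $\delta<\phi$ implies that $j'$ exists. In that case $y=\delta/\phi$ satisfies $\lambda_iy>(1-2\kappa)^2$ and $0<y<1$. It follows that $\lambda_i+y\ge2\sqrt{\lambda_iy}>2-4\kappa$, or equivalently $b_i+(1-y)<4\kappa$. Therefore
\[
b_i(1-y)\le\tfrac14(b_i+1-y)^2\le\kappa(b_i+1-y),
\]
which rearranges to \eqref{eq:claim}.

Now put
\[
z=c-H_{j-1}\ge0,\qquad g=d_i(H_{j-1})=\phi+\lambda_iz\ge\phi,\qquad D=\Delta_j-g.
\]
Lemma~\ref{lem:dilute} with $l=j$ and Lemma~\ref{lem:borrow} give $D\ge0$ and $V(C+j,G')\ge c-D/b_j$. Since $\Delta_j=\delta+z$, we also have
\begin{equation}\label{eq:z}
b_iz=\phi-\delta+D.
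\end{equation}
Let $\beta=\max\{b_j,\kappa\}$. Then $(b_j-\kappa)^+=\beta-\kappa$, and this factor vanishes unless $\beta=b_j$. Also $a_j=H_j-b_jH_{j-1}\ge c+\delta-\beta(c-z)$. By \eqref{eq:step} and \eqref{eq:z},
\begin{align*}
U-(1-\kappa)V&\ge c+\delta-\beta(c-z)+(\beta-\kappa)\Big(c-\frac D\beta\Big)-(1-\kappa)(c+\phi)\\
&=\kappa\phi-(b_i-\beta)z+\frac{\kappa D}{\beta}.
\end{align*}
If $b_i\le\beta$, this is nonnegative. Otherwise, we use \eqref{eq:z} to write it as
\[
\Big[\kappa\phi-\frac{(b_i-\beta)(\phi-\delta)}{b_i}\Big]+D\Big[\frac\kappa\beta-\frac{b_i-\beta}{b_i}\Big].
\]
The first bracket is nonnegative: this is immediate if $\delta\ge\phi$, and it follows from \eqref{eq:claim} and $\beta\ge\kappa$ if $\delta<\phi$. The second bracket is nonnegative because $\beta(b_i-\beta)\le b_i^2/4\le\kappa b_i$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
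If $\lambda_k<1$ for all $k\in S$, then Proposition~\ref{prop:induct} gives
\[
\OPT(S,G)=U(\emptyset,G)\ge\tfrac34V(\emptyset,G)\ge\tfrac34\OPT(N,G).
\]
For a general swap-optimal $S$, we use the identity
\begin{equation}\label{eq:marg}
f(S-k+i)=f(S-k)+\lambda_i\,\EE[(r_i-Z_{S-k})^+].
\end{equation}

Suppose first that $f(S-k)<f(S)$ for all $k\in S$. Multiply all prices outside $S$ by $1-\eta$, where $0<\eta<1$. The last term of \eqref{eq:marg} falls to at most $1-\eta$ times its value, so all swap inequalities become strict. They remain strict if we multiply the purchase probabilities in $S$ by $1-\eta'$ for a sufficiently small $\eta'\in(0,\eta)$. The bound holds for this perturbed catalog, and we let $\eta\to0$.

Suppose instead that $f(S-k)=f(S)$ for some $k\in S$. Then $Z_S=Z_{S-k}\ge r_k$ almost surely, so $S$ contains a sure product, meaning one with $\lambda=1$. Let $\tau$ be the highest price of a sure product in $S$. Then $Z_{S-k}=\tau$ with positive probability, and \eqref{eq:marg} shows that $r_i\le\tau$ for all $i\notin S$.

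Take an optimal ranking for $N$ with the fewest products outside $S$, and cut it after its first sure product, if any. If slot $t$ holds some $i\notin S$, then
\[
W_t=\lambda_iG_tr_i+b_iW_{t+1}\le\max\{G_t\tau,\,W_{t+1}\}.
\]
So we lose nothing by one of two changes: ending the ranking at slot $t$ with the sure product of $S$ that has price $\tau$, which has not been displayed earlier, or deleting $i$. Either change contradicts minimality. Hence $\OPT(S,G)=\OPT(N,G)$ in this case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lottery}]
Consider the finite zero-sum game in which one player picks a ranking $\pi$ from $S$, the other picks $x\in[M]$, and the first receives $R(\pi,x)-\frac34R(\sigma,x)$. By Theorem~\ref{thm:main}, every distribution of $x$ admits a response with nonnegative expected payoff. The minimax theorem gives the required random ranking.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
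Fix $\eta\in(0,1/2)$. The catalog has one sure product $(\lambda,r)=(1,1)$, $L$ long shots $(\eta,\,1+1/(2\eta))$, and $M$ compromise products $(1/2,\,2-\eta)$. Placed on top of a list worth $v$, the three kinds yield
\[
1,\qquad \tfrac12+\eta+(1-\eta)v,\qquad 1-\tfrac\eta2+\tfrac v2,
\]
respectively. All three are nondecreasing in $v$. The first is strictly largest at $v=0$. The second is strictly increasing, and it is strictly largest for $v\ge1$. By induction on $x$, every optimal ranking for a fixed span $x\le L$ consists of $x-1$ long shots followed by the sure product. So $A$ contains no compromise product.

Let $G_k=2^{1-k}$. By induction on its length, every ranking from $A$ earns at most $1+\eta$, because $\frac12+\eta+\frac12(1-\eta)(1+\eta)\le1+\eta$. The $M$ compromise products earn
\[
\Big(1-\frac\eta2\Big)\sum_{k=0}^{M-1}4^{-k}=\Big(1-\frac\eta2\Big)\frac43\,(1-4^{-M}).
\]
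Taking $\eta$ small proves the claim.
\end{proof}

\section{Proofs in Section~\ref{sec:core}}\label{app:core}

We use a standard telescoping identity from dynamic programming. Let $\pi$ be a ranking of length $m$, and put $s_k=\prod_{t<k}b_{\pi(t)}$. Suppose that numbers $W_k$, $c_k$ and $\phi_k$ satisfy $W_k=G_k(c_k+\phi_k)$ and $W_{k+1}=G_kc_k$ for $k\in[m]$. Then
\begin{equation}\label{eq:tele}
W_1-\cR(\pi;G)=\sum_{k=1}^ms_kG_k\big(\phi_k-d_{\pi(k)}(c_k)\big)+s_{m+1}W_{m+1},
\end{equation}
because the $k$th summand equals $s_kW_k-s_{k+1}W_{k+1}-s_kG_ka_{\pi(k)}$.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Assume $Y\ne\emptyset$. For $c\ge0$, let $j(c)$ maximize $d_j(c)=a_j-\lambda_jc$ over $Y$, with ties broken in a fixed order. Write $a(c)$ and $\lambda(c)$ for its parameters. Optimality at $c$ and at $c'$ gives
\begin{equation}\label{eq:env}
\big(\lambda(c)-\lambda(c')\big)c\le a(c)-a(c')\le\big(\lambda(c)-\lambda(c')\big)c'.
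\end{equation}
Hence $\lambda(\cdot)$ and $a(\cdot)$ are nonincreasing. Let $c^*=\sup\{c:a(c)\ge\Lambda c\}\in(0,\infty)$. By monotonicity, $a(c)\ge\Lambda c^*$ for $c<c^*$, and $a(c)\le\Lambda c^*$ for $c>c^*$.

Partition $[0,c^*)$ and $(c^*,\infty)$ into cells according to the values of
\[
\Big(\Big\lfloor\frac{Kc}{c^*}\Big\rfloor,\ \Big\lceil\frac{K\lambda(c)}{\Lambda}\Big\rceil\Big)
\qquad\text{and}\qquad
\Big(\Big\lfloor\frac{Kc^*}{c}\Big\rfloor,\ \Big\lceil\frac{Ka(c)}{\Lambda c^*}\Big\rceil\Big),
\]
respectively. Each coordinate is monotone and takes at most $K$ values, so each range has at most $2K-1$ cells. Add the cell $\{c^*\}$. Choose one point $c'$ in each cell, and let $Y'$ consist of the products $j(c')$.

Let $c$ lie in the cell of $c'$. Put $j=j(c')$ and $\ell=d_{j(c)}(c)-d_j(c)$, so that $d_i(c)-d_j(c)\le\ell$. If $c=c^*$, then $\ell=0$. Otherwise the right inequality in \eqref{eq:env} gives
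\begin{align*}
\ell&\le\big(\lambda(c)-\lambda(c')\big)(c'-c)\le\Lambda c^*/K^2\le a_j/K^2&&\text{if }c<c^*,\\
\ell&\le\big(a(c)-a(c')\big)\,c\,(1/c-1/c')\le\Lambda c/K^2&&\text{if }c>c^*.
\end{align*}
This proves the lemma when $a_j\le a_i+\Lambda c$. When $a_j>a_i+\Lambda c$, we have $d_j(c)>a_i\ge d_i(c)$, and the bound is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
\emph{Size and running time.} The sum of $1/\Lambda$ over the classes is less than $4M$. The algorithm therefore selects at most
\[
\sum_{p=0}^q4M(6p+7)\cdot4\cdot2^{q-p}\le416\,M\,2^q=O(M/\sqrt\epsilon)
\]
products. The cells in Lemma~\ref{lem:kernel} are intervals determined by $O(K)$ grid points and by the upper envelope of at most $n$ lines. So each kernel can be computed in polynomial time.

\emph{Construction of a ranking.} Fix $G$, and let $\sigma$ be a shortest optimal ranking for $N$, with tail values $W_k$. By \eqref{eq:short}, $G_k>0$ for $k\le|\sigma|$. Put
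\[
c_k=W_{k+1}/G_k,\qquad\phi_k=d_{\sigma(k)}(c_k),\qquad\Lambda_{(k)}=\Lambda_{\sigma(k)}.
\]
Then $G_k\phi_k=W_k-W_{k+1}>0$. Say that slot $k$ has \emph{tier} $p$ if $6p\le\sum_{t<k}\Lambda_{(t)}<6p+6$. The numbers $\Lambda_{(k)}$ sum to at most $7$ over tier $p$, and to at most $6p+7$ over tiers $0,\dots,p$. Let $m\le|\sigma|$ be the last slot with tier at most $q$.

We build a ranking $\pi$ of length $m$. If slot $k$ has tier $p$ and $\sigma(k)$ lies in a layer of level at least $p$, we \emph{keep} this product and set $\pi(k)=\sigma(k)$. To every other slot $k\le m$, of tier $p$ and class $\Lambda$, we assign its own layer of level $p$ and class $\Lambda$ that contains no kept product. There are enough such layers. Indeed, a kept product in one of these layers comes from a slot of class $\Lambda$ and tier at most $p$. There are at most $(6p+7)/\Lambda$ such slots, and each of them blocks or receives at most one of these layers.

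For a slot that receives a layer, $\sigma(k)$ was still unselected when the layer was extracted, because levels are processed in decreasing order. Lemma~\ref{lem:kernel} thus provides a product $\pi(k)$ in the layer with
\begin{equation}\label{eq:err}
\phi_k-d_{\pi(k)}(c_k)\le4^{p-q}\big(a_{\sigma(k)}+\Lambda_{(k)}c_k\big)\le4^{p-q}\big(\phi_k+2\Lambda_{(k)}c_k\big).
\end{equation}
This bound also holds for kept products. The products $\pi(k)$ are selected and distinct, and $\pi(k)$ has class $\Lambda_{(k)}$.

\emph{Revenue.} Every product satisfies $\lambda_e\ge(\Lambda_e-1/M)/2$. So a slot $k\le m+1$ of tier $p$ has
\[
s_k\le\exp\big(\tfrac12-3p\big)\le2\cdot16^{-p}.
\]
Also, either $W_{m+1}=0$ or slot $m+1$ has tier $q+1$. We substitute \eqref{eq:err} into \eqref{eq:tele} and use $\sum_kG_k\phi_k\le W_1$ and $G_kc_k\le W_1$. This gives
\[
W_1-\cR(\pi;G)\le2\cdot4^{-q}\Big(1+14\sum_{p\ge0}4^{-p}\Big)W_1+2\cdot16^{-q-1}W_1\le40\cdot4^{-q}\,W_1\le\epsilon W_1.
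\]
Since $W_1=\OPT(N,G)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $K=\lfloor1/(600\sqrt\epsilon)\rfloor\ge1$ and $m=\lfloor M/2\rfloor\ge M/3$. For $t\in[K]$, put $u_t=(K+t)/(16K)\in(1/16,1/8]$. The catalog has $M$ products of each type $t$, with $\lambda=(1-u_t)/M$ and $r=(1+u_t)/2$. The gain of type $t$ is
\begin{equation}\label{eq:parab}
d_t(c)=\frac{(1-c)^2-(c-u_t)^2}{2M}.
\end{equation}

Let $|A|\le Km/2$. Then some type $t$ has at most $m/2$ products in $A$. Put $u=u_t$ and $\phi=(1-u)^2/(2M)$. Let $R^*$ be the optimal revenue of the catalog for the fixed span $M-m$. Displaying any $M-m$ products shows that $R^*\ge\frac12(1-\exp(-7/16))>\frac18\ge u$. Therefore
\[
G_k=\Big(\frac{u}{u+\phi}\Big)^{k-1}\quad(k\le m),\qquad G_k=G_m\,\frac{u}{R^*}\quad(m<k\le M)
\]
defines an attention span distribution.

Set $W_k=G_k(u+\phi)$ for $k\le m$, and $W_{m+1}=G_mu=G_{m+1}R^*$. Then \eqref{eq:tele} applies with $c_k=u$ and $\phi_k=\phi$. Displaying $m$ products of type $t$, followed by an optimal list for span $M-m$, earns $W_1$. The catalog has enough copies for this, so $\OPT(N,G)\ge W_1$. Note that $W_1<1$.

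Take any ranking $\pi$ from $A$, and fill its empty slots with dummy products that have $\lambda=0$. The slots after $m$ contribute at most $s_{m+1}W_{m+1}$. Applying \eqref{eq:tele} to the first $m$ slots gives
\[
W_1-\cR(\pi;G)\ge\sum_{k=1}^ms_kG_k\big(\phi-d_{\pi(k)}(u)\big).
\]
By \eqref{eq:parab}, every term is nonnegative. At least $m/2$ of these slots do not hold type $t$, and each such slot has $\phi-d_{\pi(k)}(u)\ge1/(512MK^2)$. For $k\le m$, we have $s_k\ge1-m/M\ge1/2$, and $G_k\ge\exp(-4)$ because $\phi/u\le8/M$. Thus
\[
W_1-\cR(\pi;G)\ge\frac{\exp(-4)}{6144K^2}>\frac1{(600K)^2}\ge\epsilon>\epsilon W_1.
\]
So $A$ is not $(1-\epsilon)$-universal. Finally, $K\ge1/(1200\sqrt\epsilon)$ gives $Km/2\ge M/(7200\sqrt\epsilon)$.
\end{proof}

\section{Extension to Multiple Purchases}\label{app:multi}

\citet{CLY} also consider a customer who buys a viewed product $e$ with probability $\lambda_e$ and continues browsing with a separate probability $\gamma_e\in[0,1)$, subject to her attention span. She may then buy several products. The expected revenue is
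\[
\sum_kG_k\,\lambda_{\sigma(k)}r_{\sigma(k)}\prod_{t<k}\gamma_{\sigma(t)},
\]
which is also the objective of \citet{KM} with position-dependent multipliers. Replace each product by one with purchase probability $1-\gamma_e$ and price $\lambda_er_e/(1-\gamma_e)$. The revenue of every ranking under every $G$ is then given by \eqref{eq:rev}. Hence Theorems~\ref{thm:main} and~\ref{thm:core} and Corollary~\ref{cor:lottery} hold in this model. The lower bounds hold as well, because $\gamma_e=1-\lambda_e$ is a special case.

\end{document}
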